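# Robust Base-Stock Policies with Lost Sales: An Exact Equilibrium and the Price of Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a lost-sales inventory system with constant lead time $l$ when only the mean and variance of the iid demand are known. Li, Liang, Fu and Teo restricted Nature to two-point distributions, obtained Scarf's zero-lead-time cost $V_0$, and conjectured that the restriction is harmless. Let $R$ be the ratio of the lost-sales penalty to the holding cost, and let $\rho$ be the coefficient of variation of demand. We show that the conjecture fails for every $l\ge1$ and every $R>\rho^2$.

We then analyze the game over all distributions. For $l=1$ and $R\ge\max\{9,4\rho^2\}$, we give the base-stock equilibrium in closed form. For general $l$, the optimal worst-case base-stock cost exceeds $V_0$ by a fraction asymptotic to $\kappa_l^2/(2R)$ as $(1+\rho^2)l/R\to0$, where $\kappa_1^2=1/3$ and $\kappa_l^2\sim4l/\pi$. For $l\ge2$ and $R\ge\max\{2,4\rho^2/3\}$, the optimal worst-case cost over *all* policies exceeds $V_0$ by a fraction of exact order $\min\{l/R,1\}$.

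*Key words:* inventory management, lost sales, robust optimization, zero-sum game

## 1. Introduction

With zero lead time, the rule of Scarf (1958) gives the best inventory level for a firm that knows two moments of demand. Li et al. (2023) proposed closed-form extensions to positive lead times. Their Proposition 2 treats lost sales and states that the value of the game between the firm and Nature does not depend on the lead time. It allows Nature only two-point distributions, so it gives no guarantee under any other demand law. Its extension to all distributions is the open conjecture of their paper.

This paper removes the restriction. Nature gains by spending a small part of the variance on ordinary periods. Stock is scarce around a large demand, so small fluctuations there cause additional lost sales. These losses are linear in the size of the fluctuations, while the variance used is quadratic. We quantify this effect and show that, for $l\ge2$, no ordering policy eliminates it.

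### 1.1 Literature Review

For known demand distributions, lost-sales models with unit lead time go back to Karlin and Scarf (1958) and Gaver (1959). Janakiraman and Roundy (2004) proved convexity in the base-stock level. Huh et al. (2009) bounded lost sales by the shortage of a backorder system. Combined with Scarf's inequality, that comparison loses a factor of at least $\sqrt{l+1}$ relative to $V_0$.

Goldberg et al. (2016) and Xin and Goldberg (2016) bounded the cost of arbitrary policies from below, using the independence of an order from the demand during its lead time. We use the same independence. For constant orders, the inequality of Kingman (1962) gives the guarantee $\sqrt2\,V_0$.

Among robust models, Xin and Goldberg (2022) treat martingale demand with backorders and zero lead time. The iid backorder model depends on one sum of independent variables. Related extremal problems are studied by Li and Prokhorov (2024) and, for hypergraphs, by Lebedev (2026). We do not revisit that model. Lost sales depend on an optimal selection among overlapping sums and need different arguments.

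The device of splitting an atom to exploit a kink also appears in the counterexample to a two-point conjecture for queues in arXiv:2612.14595 (2026).

### 1.2 Our Contributions

- **All lead times.** We disprove the conjecture whenever $R>\rho^2$. Under the assumption $R\ge\max\{\rho^2,l\}$ of Li et al., we prove that their base-stock level costs at most $V_0\,(1+\frac2\pi\frac lR+O(l^2/R^2))$ under every distribution. No base-stock level admits a smaller universal constant than $2/\pi$ (Proposition 1).
- **An exact equilibrium.** For $l=1$ and $R\ge\max\{9,4\rho^2\}$, we solve the base-stock game in closed form. Nature's strategy has one atom and a continuous part (Proposition 2).
- **All policies.** For $l\ge2$ and $R>\rho^2$, there is a demand law under which even a firm that knows the law cannot attain $V_0$. For $R\ge\max\{2,4\rho^2/3\}$, we determine the minimax excess up to absolute constants (Proposition 3).

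## 2. The Lost-Sales Model with Constant Lead Time

### 2.1 System Dynamics

The demands $D_t$ are iid with law $F\in\Omega$, the set of laws on $[0,\infty)$ with mean $\mu>0$ and variance $\sigma^2>0$. The holding cost is $h>0$, and the lost-sales penalty is the profit margin $u=p-c>0$. For an integer lead time $l\ge1$, put
$$N=l+1,\qquad R=\frac uh,\qquad \tau=\frac lR,\qquad q=\frac1{R+1},\qquad \rho=\frac\sigma\mu .$$

The order $Q_t\ge0$ is placed before $D_t$ is observed and arrives in period $t+l$. Sales and inventory satisfy
$$W_t=\min\{D_t,\,I_t+Q_{t-l}\},\qquad I_{t+1}=I_t+Q_{t-l}-W_t .$$
A policy $\Pi$ consists of a deterministic initial state and ordering rules, which may depend on past demands and on independent randomization. Its cost is
$$C(\Pi,F)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,[hI_{t+1}+u(D_t-W_t)].$$
The steady-state profit used by Li et al. is $u\mu$ minus this cost.

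The base-stock policy with level $s\ge0$ starts with $s$ units on hand and an empty pipeline, and it orders $Q_1=0$ and $Q_{t+1}=W_t$. Write $C(s,F)$ for its cost. The two values of interest are
$$V_B=\inf_{s\ge0}\sup_{F\in\Omega}C(s,F),\qquad V_A=\inf_\Pi\sup_{F\in\Omega}C(\Pi,F)\le V_B .$$

### 2.2 The Relaxed Solution

For $R\ge\max\{\rho^2,l\}$, the level and the cost in Proposition 2 of Li et al. are
$$s_0=N\mu+\sigma\frac{R-N}{2\sqrt R},\qquad V_0=h\sigma\sqrt R .$$
Their conjecture is that $V_B=V_0$, attained at $s_0$. When $R=\rho^2$, holding no stock already costs $V_0$, so the case of interest is $R>\rho^2$.

### 2.3 Lost Sales as a Packing Problem

A *window* is a set of $N$ consecutive periods, and a *packing* is a family of disjoint windows. The *weight* of a window $w$ is $\sum_{t\in w}D_t-s$. The next lemma rests on a standard type of max-plus recursion (see Baccelli et al. 1992).

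**Lemma 1.** *Let $A_T$ be the largest total weight of a packing in $\{1,\dots,T\}$. The limit $\lambda(s,F)=\lim EA_T/T$ exists and equals the long-run rate of lost sales, and*
$$C(s,F)=h(s-N\mu)+h(R+N)\lambda(s,F).\tag{2.1}$$
*Moreover:*

*(a) $\lambda$ is convex in $s$, and $|\lambda(s,F)-\lambda(s,F')|\le E|D-D'|$ for any coupling of $F$ and $F'$.*

*(b) Suppose a random packing of $\mathbb Z$ is jointly stationary with a two-sided iid demand sequence. Let $\chi$ indicate that period $0$ is covered. If $E\chi=N/(R+N)$, then $C(s,F)\ge h(R+N)\operatorname{Cov}(\chi,D_0)$ for every $s$.*

All proofs are in the appendix.

## 3. The Base-Stock Game over All Distributions

### 3.1 General Lead Time

A window covering an isolated large demand can take $N$ positions. The gain from choosing the best position is measured by
$$M_l(Y)=E\max_{0\le k\le l}\Big(\sum_{i=1}^kY_{-i}+\sum_{i=1}^{l-k}Y_i\Big),\qquad \kappa_l=\sup_{EY=0,\ EY^2=1}M_l(Y),$$
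where the $Y_i$ are independent copies of $Y$.

**Lemma 2.** *We have $\kappa_1=1/\sqrt3$ and*
$$\sum_{k=1}^l\frac1{\sqrt{\pi k}}\le\kappa_l\le2\sqrt{l/\pi}.$$
*In particular, $\kappa_l^2\ge l/\pi$ and $\kappa_l^2\sim4l/\pi$. For each $\epsilon>0$ there is $K_\epsilon$ such that, for every $l$, some $Y$ with mean $0$, variance $1$ and $|Y|\le K_\epsilon$ satisfies $M_l(Y)\ge(1-\epsilon)\kappa_l$.*

**Proposition 1.** *Let $l\ge1$.*

*(i) If $R>\rho^2$, some three-point law $F\in\Omega$ satisfies $\inf_sC(s,F)>V_0$. Hence $V_B>V_0$.*

*(ii) There is an absolute constant $K$ such that, whenever $R\ge\max\{\rho^2,l\}$,*
$$\sup_{F\in\Omega}C(s_0,F)\le V_0\Big(1+\frac{\kappa_l^2}{2R}+K\tau^2\Big)\le V_0\Big(1+\frac2\pi\tau+K\tau^2\Big).$$

*(iii) Along any sequence of instances with $(1+\rho^2)\tau\to0$, whether or not $l$ stays bounded,*
$$V_B=V_0\Big(1+(1+o(1))\frac{\kappa_l^2}{2R}\Big).$$

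Thus lead time raises the worst-case cost, and in the regime of (iii) the relative increase is of order $l/R$. In that regime $s_0$ remains a good level: it matches $V_B$ in both the leading term and the first correction.

Part (i) contradicts Corollary 3 of Li et al., which concerns three-point laws with $l=1$. Their argument sets the derivative with respect to an atom's location to zero. That derivative vanishes automatically when the atom has no mass, so it does not establish optimality.

**Remark 1.** Even two-point laws can make $s_0$ cost more than $V_0$. Take $l=R=1$ and $\rho\le1/2$. Let demand be $\mu-2\sigma$ with probability $1/5$ and $\mu+\sigma/2$ otherwise. Formula (A.6) gives $\lambda(s_0,F)=8\sigma/15$, so $C(s_0,F)=1.1\,V_0$. This law lies outside the range in which Li et al. derive their profit formula.

### 3.2 The Equilibrium with Unit Lead Time

**Proposition 2.** *Let $l=1$ and $R\ge\max\{9,4\rho^2\}$. Define*
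$$v^*=\sqrt{\frac{R(3R+7)}{3(R+2)}},\qquad x^*=\frac{3R^2+2R-14}{2\sqrt{3R(R+2)(3R+7)}},\qquad s^*=2\mu+\sigma x^*.$$
*With $U$ uniform on $[0,1]$, let $F^*$ be the law of*
$$D=\begin{cases}\mu+\dfrac{\sigma R}{v^*}&\text{with probability }q,\\[2mm] \mu+\dfrac\sigma{v^*}\Big(R-\dfrac{R+2}{(1+qU)^2}\Big)&\text{with probability }1-q.\end{cases}$$
*Then $F^*\in\Omega$, and for all $F\in\Omega$ and $s\ge0$,*
$$C(s^*,F)\le h\sigma v^*\le C(s,F^*).$$
*Thus $(s^*,F^*)$ is an equilibrium, and*
$$V_B=V_0\sqrt{1+\frac1{3(R+2)}} .$$

Nature keeps the probability $q$ of a high demand from the relaxed solution, but spreads the low demand over an interval. Table 1 evaluates the formulas at three of the cost ratios used by Li et al.

**Table 1.** Relaxed and exact solutions for $l=1$ and $\rho\le3/2$.

| $R$ | $(s_0-2\mu)/\sigma$ | $(s^*-2\mu)/\sigma$ | $V_0/(h\sigma)$ | $V_B/(h\sigma)$ |
|---|---|---|---|---|
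| 9 | 1.167 | 1.229 | 3.000 | 3.045 |
| 19 | 1.950 | 2.000 | 4.359 | 4.393 |
| 29 | 2.507 | 2.549 | 5.385 | 5.414 |

## 4. Extension to Arbitrary Policies

Base-stock policies are generally suboptimal under lost sales. One might therefore hope to recover $V_0$ with a better policy, perhaps one that learns $F$. For $l\ge2$ this is impossible.

**Proposition 3.** *Let $l\ge2$.*

*(i) If $R>\rho^2$, some three-point law $F\in\Omega$ satisfies $\inf_\Pi C(\Pi,F)>V_0$.*

*(ii) There is an absolute constant $K'$ such that, whenever $R\ge\max\{2,4\rho^2/3\}$,*
$$1+\frac{\min\{\tau,1\}}{500}\le\Big(\frac{V_A}{V_0}\Big)^2\le1+\min\{K'\tau,1\}.$$
*The lower bound also holds with $\sup_F\inf_\Pi C(\Pi,F)$ in place of $V_A$.*

Under the assumptions of (ii) and $l\le R$, no policy reduces the excess cost of $s_0$ over $V_0$ by more than a constant factor.

## 5. Conclusion

Under mean-variance ambiguity with $R>\rho^2$, lead time has a strictly positive price in the lost-sales base-stock game. We computed it exactly for $l=1$ and $R\ge\max\{9,4\rho^2\}$, and asymptotically for all $l$ as $(1+\rho^2)l/R\to0$.

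We have not determined $V_B$ exactly for the remaining parameters, nor decided when $V_A=V_0$ for $l=1$. The constants $K$, $K'$, $9$ and $1/500$ are not optimized.

## Appendix: Technical Proofs

Auxiliary notation is local to each proof.

### Proof of Lemma 1

Set $D_t=W_t=0$ for $t\le0$. Under the base-stock policy,
$$W_t=\min\Big\{D_t,\ s-\sum_{i=1}^lW_{t-i}\Big\},\qquad I_{t+1}=s-\sum_{i=0}^lW_{t-i}.$$
Hence the cumulative lost sales $\Lambda_t=\sum_{i\le t}(D_i-W_i)$ satisfy
$$\Lambda_t=\max\Big\{\Lambda_{t-1},\ \Lambda_{t-N}+\sum_{i=0}^lD_{t-i}-s\Big\}.$$
This is the dynamic program for the heaviest packing whose windows end in $\{1,\dots,t\}$. At most one such window contains a period before $1$, so $0\le E\Lambda_T-EA_T\le N\mu$.

The sequence $EA_T$ is superadditive and at most $T\mu$, so the limit exists. The average inventory is $s-N(\mu-\lambda)$, which gives (2.1).

Part (a) holds because $A_T$ is a maximum of affine functions in which each demand has coefficient $0$ or $1$.

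For (b), keep the windows contained in $\{1,\dots,T\}$. This omits at most $2N$ covered periods of that interval. Therefore
$$\lambda\ge E[\chi(D_0-s/N)]=\operatorname{Cov}(\chi,D_0)-\frac{s-N\mu}{R+N}.$$
Now apply (2.1). Q.E.D.

### Proof of Lemma 2

Subtract the centered sum $Y_1+\dots+Y_l$ inside the maximum. This gives $M_l(Y)=E\max_{0\le k\le l}S_k$, where $S_k=\sum_{i\le k}(Y_{-i}-Y_{l+1-i})$ is a symmetric random walk. The identity of Spitzer (1956), $E\max_{0\le k\le l}S_k=\sum_{k=1}^lES_k^+/k$, yields
$$M_l(Y)=\sum_{k=1}^l\frac{E|S_k|}{2k}.$$
Normal $Y$ gives the lower bound.

For the upper bound we use the Fourier formula for $E|S_k|$, as in Haagerup (1981). The characteristic function $f$ of $Y$ satisfies $|f(t)|^2\ge(1-t^2)_+$. Thus
$$E|S_k|=\frac2\pi\int_0^\infty\frac{1-|f(t)|^{2k}}{t^2}\,dt\le\frac{4k}\pi\int_0^1(1-t^2)^{k-1}dt,$$
where the last step uses integration by parts. Summing over $k$ and integrating by parts again,
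$$M_l(Y)\le\frac2\pi\int_0^1\frac{1-(1-t^2)^l}{t^2}\,dt=\frac2\pi\Big(\sqrt\pi\,\frac{\Gamma(l+1)}{\Gamma(l+\frac12)}-1\Big).$$
By log-convexity, the ratio of gamma functions is at most $\sqrt{l+1/2}\le\sqrt l+1/4$. The upper bound follows.

For $l=1$, write $Y$ as a nondecreasing function of a uniform variable $U$. Then $M_1(Y)=E[Y(2U-1)]\le1/\sqrt3$, with equality for uniform $Y$.

For the last assertion, a symmetric sign $Y$ has $M_l(Y)\sim2\sqrt{l/\pi}$ by the central limit theorem. This covers all large $l$. For each of the finitely many remaining $l$, truncate and standardize a nearly optimal $Y$. Q.E.D.

### Proof of Proposition 1

**Step 1: A lower bound, and part (i).** Let $J_t$ be iid Bernoulli$(q)$ variables, and call $t$ *high* if $J_t=1$. Independently, let $Y_t$ be iid with mean $0$, variance $1$ and $|Y_t|\le K_0$. For $0\le\omega\le\pi/2$, put
$$D_t=\mu+\sigma\Big(\cos\omega\,\frac{J_t-q}{\sqrt{q(1-q)}}+\sin\omega\,\frac{(1-J_t)Y_t}{\sqrt{1-q}}\Big).$$
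This variable has mean $\mu$ and variance $\sigma^2$. It is nonnegative if
$$\rho\Big(\frac1{\sqrt R}+\frac{K_0\sin\omega}{\sqrt{1-q}}\Big)\le1.\tag{A.1}$$

Scan from left to right and start a window at each high period not yet covered. This defines a stationary packing of $\mathbb Z$, since the scan restarts after any $l$ consecutive periods that are not high. Its density $\eta$ of windows satisfies $\eta=q(1-l\eta)$, so $\eta=1/(R+N)$.

Call a high period *isolated* if no other high period lies within distance $2l$. Move the window of each isolated high period to the position, still containing that period, that maximizes $\sum_{i\in w}(1-J_i)Y_i$. Break ties to the left. The windows remain disjoint, their density is unchanged, and all high periods remain covered. Hence
$$E\chi=\frac N{R+N},\qquad \operatorname{Cov}(\chi,J_0)=\frac{qR}{R+N}.$$

By stationarity, $E[\chi(1-J_0)Y_0]$ is the expected sum of $(1-J_i)Y_i$ over the window created by period $0$, taken as zero if there is no such window.- Windows of non-isolated periods are independent of the $Y_i$ and contribute zero.
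- Windows of isolated periods contribute $q(1-q)^{4l}M_l(Y)$.

Since $(R+N)q\ge1$, Lemma 1(b) gives
$$\inf_sC(s,F)\ge h\sigma\big(\sqrt R\cos\omega+y\sin\omega\big),\qquad y=(1-q)^{4l}M_l(Y).\tag{A.2}$$
Take $Y=\pm1$ and a small $\omega>0$. Then (A.1) holds because $R>\rho^2$, and the right side of (A.2) exceeds $V_0$. This proves (i).

**Step 2: A uniform bound on lost sales.** Scale so that $\sigma=1$. Let $X_t=D_t-\mu$, $x=s-N\mu>0$ and $\varepsilon=N/x^2$. All implied constants below are absolute. We claim that, for $\varepsilon$ below an absolute constant,
$$4x\lambda(s,F)\le1+\frac{\kappa_l^2-N}{4x^2}+O(\varepsilon^2).\tag{A.3}$$

Call $t$ *large* if $X_t>x/4$. Put $B_t=X_t\mathbf 1\{X_t>x/4\}$ and $A_t=X_t-B_t$, and define
$$\theta=\Pr(B>0),\qquad d=EB=-EA,\qquad v=\operatorname{Var}A,\qquad S=E[(B-2x)^2;\,B>0].$$
Then
$$\theta\le16/x^2,\qquad d\le4/x,\qquad EB^2=1-v-d^2 .$$

Let $Z_t$ be the maximum of $\sum_{i\in w\setminus\{t\}}A_i$ over windows $w$ containing $t$. It is independent of $X_t$. The definition of $\kappa_l$ and Doob's $L^2$ inequality give
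$$EZ_t\le\kappa_l\sqrt v-ld,\qquad EZ_t^2=O(lv+l^2d^2).$$

*Windows containing a large period.* If the large periods in a window are $t_1<\dots<t_k$, its weight is at most
$$(B_{t_1}+Z_{t_1}-x)+\sum_{j\ge2}B_{t_j}.$$
Since $Z_t\ge A_{t+1}+\dots+A_{t+l}$, we also have
$$B_t\le(B_t+Z_t-x)^++x+|A_{t+1}+\dots+A_{t+l}|.$$
We use the latter bound for $t_2,\dots,t_k$. Each of these has a large period among its $l$ predecessors. Thus, for any packing, the expected contribution of these windows per period is at most
$$E[(B_0+Z_0-x)^+;\,B_0>0]+l\theta^2\big(x+ld+\sqrt{lv}\big).\tag{A.4}$$

For $b\ge x/4$ and all real $z$,
$$4x(b+z-x)^+\le b^2+2bz+2z^2-\tfrac1{98}(b-2x)^2 .$$
Indeed, the right side is nonnegative because $b^2+2bz+2z^2\ge b^2/2$ and $|b-2x|\le7b$. It dominates $4x(b+z-x)=(b+z)^2-(b+z-2x)^2$ because $(b+z-2x)^2\ge\frac12(b-2x)^2-z^2$.

Apply this inequality to (A.4), and use $2\varepsilon^{3/2}\sqrt v\le\varepsilon v+\varepsilon^2$. Then $4x$ times (A.4) is at most
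$$1-v-Nd^2+2d\kappa_l\sqrt v+l(4x^2\theta^2-d^2)-\frac S{98}+O(\varepsilon v+\varepsilon^2).\tag{A.5}$$

*Windows containing no large period.* Each window contains exactly one multiple of $N$, and disjoint windows contain different ones. Splitting windows there bounds their contribution per period by
$$\frac2N\,E(M-x/2)^+,\qquad M=\max_{0\le k\le N}(A_1+\dots+A_k).$$

We use the exponential moment argument of Bennett (1962). Put $a=x/4$ and $z=N\,EA^2/a^2=16\varepsilon(v+d^2)$. We may assume $0<z\le1/e$, since the case $z=0$ contributes nothing. As $A\le a$ and $EA\le0$,
$$Ee^{\xi A}\le\exp\big(e^{\xi a}EA^2/a^2\big)\qquad(\xi>0).$$
The maximal inequality with $e^{\xi a}=1/z$ gives $\Pr(M\ge t)\le e\,z^{t/a}$. Hence $E(M-2a)^+\le e\,az^2$. These windows therefore add $O(\varepsilon(v+d^2)^2)=O(\varepsilon v+\varepsilon^2)$ to $4x\lambda$, so an expression of the form (A.5) bounds $4x\lambda$.

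*Absorbing the errors.* Cauchy–Schwarz gives $|2x\theta-d|\le\sqrt{\theta S}$ and $|2xd-EB^2|\le\sqrt S$. Consequently,
$$l(4x^2\theta^2-d^2)=O(\varepsilon\sqrt S),\qquad 4x^2d^2=1+O(\sqrt S+v+\varepsilon).$$
Put $r=\sqrt v-\kappa_ld$. Then $2d\kappa_l\sqrt v-v=\kappa_l^2d^2-r^2$. Lemma 2 gives $v\le2r^2+O(\varepsilon)$ and $|\kappa_l^2-N|\le N$. Substitution in (A.5) yields
$$4x\lambda\le1+\frac{\kappa_l^2-N}{4x^2}-r^2-\frac S{98}+O\big(\varepsilon r^2+\varepsilon\sqrt S+\varepsilon^2\big).$$
For small $\varepsilon$, the term $-r^2$ absorbs $O(\varepsilon r^2)$. Completing the square in $\sqrt S$ proves (A.3).

**Step 3: Part (ii).** Put $\delta=N/R\le2\tau$. At $s_0$ we have $x=\sqrt R(1-\delta)/2$. If $\tau$ is below a small absolute constant $\tau_0$, then (2.1) and (A.3) give
$$\frac{C(s_0,F)}{V_0}\le\frac{1-\delta}2+\frac{1+\delta}{2(1-\delta)}\Big(1+\frac{\kappa_l^2}R-\delta+O(\delta^2)\Big)=1+\frac{\kappa_l^2}{2R}+O(\tau^2).$$

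If $\tau_0\le\tau\le1$, split every window at its multiple of $N$ and apply Doob's inequality to the partial sums of the $X_t$. This gives $\lambda\le(4\sqrt N+|x|)/N$ for any real $x$. Here $R$ and $N$ are comparable, so $C(s_0,F)=O(V_0)$. Enlarging $K$ completes the first inequality in (ii). The second follows from Lemma 2.

**Step 4: Part (iii).** The upper bound follows from (ii) and $\kappa_l^2\ge l/\pi$.

For the lower bound, fix $\epsilon>0$, take $Y$ from the last assertion of Lemma 2, and set $\tan\omega=y/\sqrt R$ in (A.2). Since $\sin\omega\le2\sqrt{\tau/\pi}$, condition (A.1) holds eventually. Also $(1-q)^{4l}\ge1-4\tau$. Hence
$$V_B\ge h\sigma\sqrt{R+y^2}\ge V_0\Big(1+\big((1-\epsilon)^2-o(1)\big)\frac{\kappa_l^2}{2R}\Big).$$
Let $\epsilon\to0$. Q.E.D.

### Proof of Proposition 2

Put
$$P(z)=z(1-2z)(1+z/3),\qquad \eta^*=\frac1{R+2}\le\frac1{11}.$$
Direct substitution gives $v^*=\sqrt{P(\eta^*)}/\eta^*$ and $x^*=P'(\eta^*)/(2\sqrt{P(\eta^*)})$. The latter expression is positive and decreasing in $\eta^*$ on $(0,1/11]$, so $(x^*)^2>3/2$.

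Let $L(z)=\sqrt{P(\eta^*)}+x^*(z-\eta^*)$ be the tangent to the concave function $\sqrt P$ at $\eta^*$. On $[0,1/2]$ we have $L\ge0$ and
$$L(z)^2-P(z)=(z-\eta^*)^2\Big((x^*)^2+\frac53+\frac{2z+4\eta^*}3\Big)\ge\frac{19}6(z-\eta^*)^2 .$$

**Step 1: The stationary system.** Suppose $\Pr(D\le s/2)>0$. Sales follow $W_t=\min\{D_t,s-W_{t-1}\}$. Two consecutive demands of at most $s/2$ force $W_t=D_t$, so the chain converges to a unique stationary law. For $t\ge0$, define
$$a=\Pr(D<\tfrac s2-t),\quad b=\Pr(D>\tfrac s2+t),\quad \gamma=\Pr(W<\tfrac s2-t),\quad \alpha=\Pr(W>\tfrac s2+t).$$
Stationarity gives $\alpha=b\gamma$ and $1-\gamma=(1-a)(1-\alpha)$. Thus $\gamma=a/(1-b+ab)$. With $\psi=\gamma-\alpha$,
$$\lambda=ED-EW=\int_0^\infty(b-a+\psi)\,dt,\qquad \psi=\frac{a(1-b)}{1-b+ab}.\tag{A.6}$$
Differentiation gives $d\psi=(1-\alpha)^2da-\gamma^2db$.

In Steps 2 and 3, assume that $s>0$ and that $F$ has finite variance and a positive density on $(0,\infty)$. Integration by parts in (A.6) then gives
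$$\lambda=E[g(D)(D-s/2)],\tag{A.7}$$
where $g(s/2+t)=1-\gamma(t)^2$ and $g(s/2-t)=1-(1-\alpha(t))^2$. Write $Eg=2\eta$. We will prove
$$\operatorname{Var}g\le L(\eta)^2.\tag{A.8}$$

**Step 2: An identity for the variance.** Let $t$ decrease from $\infty$ to $0$, and write $k=\Pr(D>s/2)\in(0,1)$ and $A=k/(1+k)$. Along this path, $(a,b,\alpha,\gamma)$ increases from zero to $(1-k,\,k,\,A,\,1-A)$.

Define the measure $dm=\gamma^2db$ along the path, and let $m$ be its total mass. Since $a\le1-k$, we have $\gamma\le\bar\gamma:=(1-k)/(1-bk)$. Hence
$$m\le\frac{k(1-k)}{1+k}\le3-2\sqrt2<0.172 .$$
Moreover,
$$E(1-g)=\int\big[(1-\alpha)^2da+\gamma^2db\big]=\int(d\psi+2\,dm)=1-2A+2m,$$
so $\eta=A-m$.

Set
$$H=\gamma^2+\alpha^2-\tfrac83\alpha,\qquad \phi(z)=1-\tfrac{14}3z+2z^2 .$$
Using $dm=\psi\,d\alpha-\alpha\,d\psi$, we obtain
$$(1-\alpha)^4da+\gamma^4db=d\big[\psi(1-\alpha+\alpha^2/3)\big]+(2+H)\,dm .$$
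The left side integrates to $E(1-g)^2$. The function $(1-2z)(1-z+z^2/3)$ equals $P(z)+(1-2z)^2$ and has derivative $-2-\phi(z)$. It follows that
$$\operatorname{Var}g=P(\eta)+\mathcal E,\qquad \mathcal E=\int H\,dm-\int_\eta^A\phi(z)\,dz .$$
To prove (A.8), it suffices to show $\mathcal E\le\frac{19}6(\eta-\eta^*)^2$.

**Step 3: Bounding $\mathcal E$.** We split according to the sign of
$$\phi(A)=\frac{1-\frac83k-\frac53k^2}{(1+k)^2}.$$

*Case 1: $\phi(A)\ge0$.* Here $k<1/3$ and $A<1/4$.

At a point of the path, let $\nu$ be the $dm$-mass still to come. Monotonicity of $\gamma$ gives
$$\gamma^2(k-b)\le\nu\le k/(1+k)^2 .$$
If $\gamma\le\sqrt{\nu/k}$, then $H\le\gamma^2\le\nu/k$.

Otherwise $\alpha\ge k\gamma-\nu/\gamma\ge0$. Since $H$ decreases in $\alpha$, substituting this bound gives an upper bound for $H$. That upper bound is convex in $\gamma$ on $[\sqrt{\nu/k},\,1-A]$. Its value at the left endpoint is $\nu/k$. With $\nu'=(1+k)\nu\le A$, its value at the right endpoint is
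$$\phi(A)+(\tfrac83-2A)\nu'+\nu'^2\le\phi(A)+\tfrac{8+5k}3\nu .$$
Also,
$$\frac\nu k=\phi(A)\frac{\nu(1+k)^2}k+\frac{8+5k}3\nu\le\phi(A)+\frac{8+5k}3\nu .$$
Thus $H\le\phi(A)+\frac{8+5k}3\nu$ everywhere on the path. Since $\int\nu\,dm=m^2/2$,
$$\int H\,dm\le\phi(A)m+\frac{8+5k}6m^2\le\phi(A)m+\Big(\frac73-2A\Big)m^2+\frac23m^3=\int_\eta^A\phi(z)\,dz .$$
Hence $\mathcal E\le0$.

*Case 2: $\phi(A)<0$.* Here $k>0.313$.

The ratio $r=\gamma/\bar\gamma$ is zero when $a=0$, and otherwise equals
$$r=\frac{1/(1-k)+b/(1-b)}{1/a+b/(1-b)} .$$
It lies in $[0,1]$ and is nondecreasing along the path.

Let $\bar H$ be $H$ evaluated at $\gamma=\bar\gamma$ and $\alpha=b\bar\gamma$, and let $d\bar m=\bar\gamma^2db$. Then $H\le r\bar H$ and $dm=r^2d\bar m$. Both $\bar\gamma$ and $b\bar\gamma$ are affine in the cumulative mass $\bar m$. Therefore $\bar H$ is convex in $\bar m$ and lies below its chord, which decreases from $(1-k)^2$ to $\phi(A)$.

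Apply Chebyshev's integral inequality to this chord and to $r^3$. Since $\int r^3d\bar m\le m$,
$$\int H\,dm\le\frac m2\big[(1-k)^2+\phi(A)\big]^+ .$$
We also have $\int_\eta^A\phi=\frac m2[\phi(A)+\phi(\eta)]-m^3/3$. Use the tangent bound $-\phi(z)\le4z-17/18$ and $2m^2/3<0.02$ to obtain
$$\mathcal E\le\frac m2\Big[\max\{(1-k)^2,\,-\phi(A)\}+4\eta-\frac{17}{18}+0.02\Big].$$
There are three possibilities.

- The maximum is $-\phi(A)$, which is at most $4(\eta+0.172)-17/18$. Then $\mathcal E\le0.688\,(\eta-0.147)^+$.
- The maximum is $(1-k)^2$ and $k\ge1/3$. Then $\mathcal E\le0.344\,(\eta-0.12)^+$.
- The maximum is $(1-k)^2<0.472$ and $k<1/3$. Then $\mathcal E\le2m(\eta-0.113)$ and $m<1/4-\eta$, so $\mathcal E\le0.274\,(\eta-0.113)^+$.

Each bound has the form $w(\eta-z)^+$ with $w\le\frac{38}3(z-\frac1{11})$. Since $\eta^*\le1/11$ and $(\eta-\eta^*)^2\ge4(z-\eta^*)(\eta-z)$, we obtain $\mathcal E\le\frac{19}6(\eta-\eta^*)^2$. This proves (A.8).

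**Step 4: The firm's guarantee.** Let $F'$ have a positive density, mean $\mu'$ and standard deviation $\sigma'$. By (A.7), (A.8) and Cauchy–Schwarz,
$$\lambda(s^*,F')\le\sigma'L(\eta)-\eta(s^*-2\mu')\le\sigma'L(0)+\tfrac12|2\mu'+\sigma'x^*-s^*|.$$
Any $F\in\Omega$ can be approximated by such laws through couplings converging in $L^2$. Lemma 1(a) gives $\lambda(s^*,F)\le\sigma L(0)$. By (2.1),
$$C(s^*,F)\le h\sigma\big(x^*+L(0)/\eta^*\big)=h\sigma v^* .$$

**Step 5: Nature's guarantee.** Let $G=1$ with probability $q$, and otherwise let $G=1-(1+qU)^{-2}$. Direct integration gives $EG=2\eta^*$ and $\operatorname{Var}G=P(\eta^*)$. The law $F^*$ is that of
$$D=\mu+\sigma\frac{G-2\eta^*}{\sqrt{P(\eta^*)}} .$$
Its least value is $\mu-2\sigma/v^*\ge0$, so $F^*\in\Omega$.

On the scale of $G$, the point $s^*/2$ corresponds to
$$2\eta^*+\tfrac14P'(\eta^*)=\tfrac14+\tfrac76\eta^*-\tfrac12(\eta^*)^2\in(\tfrac14,\tfrac12).$$
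The continuous part of $G$ lies in $[0,2\eta^*]\subset[0,\frac14)$. Hence, for all $s$ near $s^*$, the continuous part of $F^*$ lies below $s/2$. The atom lies above $s/2$ and is farther from it than every other point of the support.

In (A.6) we therefore have $b=q$ whenever $a>0$. Writing $a=(1-q)U$ gives $1-\alpha=(1+qU)^{-1}$, and integration by parts gives
$$\lambda(s,F^*)=E[G(D-s/2)]=\sigma\sqrt{P(\eta^*)}-\eta^*(s-2\mu).$$
Thus $C(s,F^*)=h\sigma v^*$ on a neighborhood of $s^*$. By convexity in $s$, this is the global minimum. Q.E.D.

### Proof of Proposition 3

**Step 1: A marking rule.** Fix an integer $2\le j\le l$ and a number $y\in(0,1)$. Put $\zeta=(1-y)^{1/j}$ and $n=\zeta\beta$, where $\beta\in(0,1)$ is chosen below.

Independently assign each period in $\mathbb Z$ the type *low*, *middle* or *high*, with probabilities $n$, $\beta-n$ and $1-\beta$. Demand will be a function of the type. *Mark* a period if it is high, or if it is middle and one of its $j$ predecessors is high. Let $\Gamma_t\ge0$ be the number of consecutive unmarked periods starting at $t$.

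Write $G(z)=z+\dots+z^j$, $g_1=\beta^j/(1-\beta)$ and $g_2=G(n)/n$. We claim that
$$g:=E[\Gamma_0\mid\text{type of period }0]=g_1\mathbf 1\{\text{not high}\}+g_2\mathbf 1\{\text{low}\}.$$

A high period has $\Gamma_0=0$. A middle period is unmarked with probability $\beta^j$, and its run then lasts until the next high period. This gives the value $g_1$.

For a low period the value is $1+e_0$, where $e_0=E[\Gamma_1\mid0\text{ is not high}]$. Also,
$$e_1:=E[\Gamma_1\mid0\text{ is high}]=G(n)+\frac{n^j\beta}{1-\beta}.$$
The equality $E\Gamma_1=E\Gamma_0$ reads
$$\beta e_0+(1-\beta)e_1=(\beta-n)g_1+n(1+e_0).$$
Solving it gives $1+e_0=g_1+g_2$, as claimed.

It follows that
$$Eg=G(n)+\frac{\beta^{j+1}}{1-\beta},\qquad \max g-Eg=1+y\beta^j,$$
and
$$\operatorname{Var}g-Eg=G(n)(2\beta^j-n^j)-\beta^jG(\beta)=\beta^j\sum_{i=1}^j\beta^i\big[(1+y)\zeta^i-1\big].$$

By continuity, choose $\beta$ so that $Eg=R$. Since $Eg\le\beta/(1-\beta)$, we have $\beta\ge R/(R+1)$.

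Both factors in the last sum decrease with $i$. The arithmetic–geometric mean inequality gives $G(\zeta)/j\ge\zeta^{(j+1)/2}\ge(1-y)^{3/4}$, where we use $j\ge2$. Chebyshev's sum inequality therefore yields
$$\operatorname{Var}g\ge R+\beta^jG(\beta)\big[(1+y)(1-y)^{3/4}-1\big].\tag{A.9}$$

Define
$$D_0=\mu-\sigma\frac{g-R}{\sqrt{\operatorname{Var}g}},$$
and define each $D_t$ by the same function of its type. The resulting three-point law $F$ belongs to $\Omega$ whenever the bracket in (A.9) is nonnegative and $(1+y)\rho\le\sqrt R$.

**Step 2: A bound for every policy.** Consider any policy with finite cost. Iterate $I_{t+1}=(I_t+Q_{t-l}-D_t)^+$ back to the last marked period, or to the initial period. This gives
$$I_{t+1}\ge\sum_{i=1}^t\mathbf 1\{\Gamma_i>t-i\}(Q_{i-l}-D_i).$$

For $0<\delta<1$, put $\Gamma_i^\delta=\sum_{0\le k<\Gamma_i}\delta^k$ and $R_\delta=E\Gamma_i^\delta\le R$. The variable $\Gamma_i$ depends only on types from period $i-j$ onward. The order $Q_{i-l}$ uses only demands before period $i-l$. The two are therefore independent, and
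$$\sum_{t\ge1}\delta^tEI_{t+1}\ge\sum_{i\ge1}\delta^i\big(R_\delta EQ_{i-l}-E[\Gamma_0^\delta D_0]\big).$$
These series converge absolutely, because $Q_{t-l}\le I_{t+1}+D_t$ and the cost is finite.

Cumulative sales cannot exceed $I_1$ plus cumulative deliveries. Summation by parts gives
$$\sum_{t\ge1}\delta^tE(D_t-W_t)\ge\sum_{t\ge1}\delta^t(\mu-EQ_{t-l})-I_1 .$$
Multiply this inequality by $R_\delta$ and add it to the preceding one. The orders cancel. Since $R_\delta\le R$,
$$(1-\delta)\sum_{t\ge1}\delta^tE[I_{t+1}+R(D_t-W_t)]\ge-\delta\operatorname{Cov}(\Gamma_0^\delta,D_0)-(1-\delta)RI_1 .$$
Let $\delta\uparrow1$. The upper Cesàro limit of a nonnegative sequence is at least its upper Abel limit. Hence
$$C(\Pi,F)\ge-h\operatorname{Cov}(\Gamma_0,D_0)=h\sigma\sqrt{\operatorname{Var}g}.\tag{A.10}$$

**Step 3: The lower bounds.** For (i), take $j=2$ and a small $y>0$. The bracket in (A.9) equals $y/4+O(y^2)>0$, and $(1+y)\rho\le\sqrt R$. Now apply (A.10).

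For (ii), take $y=1/7$ and $j=\min\{l,\lfloor R\rfloor\}\ge\frac23\min\{l,R\}$. The bracket exceeds $0.018$, and $(1+y)^2<4/3$, so $F\in\Omega$. From $j\le R$ and $\beta\ge R/(R+1)$,
$$\beta^j\ge e^{-1},\qquad G(\beta)\ge R\big(1-(1+1/R)^{-j}\big)\ge\frac{jR}{R+j}\ge\frac j2 .$$
Thus $\operatorname{Var}g\ge R+\min\{l,R\}/500$. With (A.10), this proves the lower bound for $\sup_F\inf_\Pi C(\Pi,F)$, and hence for $V_A$.

**Step 4: The upper bound.** Start empty and order $\mu-d$ in every period, where $d=\sigma/\sqrt{2R}\le\mu$. After the first delivery, inventory is a reflected random walk with drift $-d$ and increment variance $\sigma^2$. By Kingman (1962), its stationary mean is at most $\sigma^2/(2d)$. The rate of lost sales is $d$. Therefore
$$V_A\le\frac{h\sigma^2}{2d}+ud=\sqrt2\,V_0 .$$
For $\tau\le1$, Proposition 1(ii) also gives $V_A\le V_0(1+O(\tau))$. Together these bounds complete the proof. Q.E.D.
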